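# Permutation thresholds for multi-response feature screening by empirical likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** A screening procedure is often stopped at a threshold obtained by permuting the responses. Under heteroscedasticity a predictor can be uncorrelated with the responses and still depend on them, so this threshold has no exact justification. It is also used at tail probabilities of order $1/p$, where fixed-level asymptotics say nothing. This paper proves that the threshold is correct when the ranking index is the empirical likelihood ratio for zero covariance. The sampling law and the permutation law of this index both have chi-square tails with vanishing relative error. The range is $\log p=o(n^{1-2/\alpha})$ under a moment condition of order $\alpha$, and $\log p=o(n)$ up to a logarithmic factor under exponential-type tails. False selections are then controlled under arbitrary dependence among the predictors, and sure screening holds. The usual studentized permutation test fails beyond $\log p\asymp n^{1/3}$, even for bounded data. No test whose rejections come from large sample covariances can improve the exponent $1-2/\alpha$. The sampling result extends to conditional screening.

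## 1 Introduction

Sure independence screening (Fan and Lv, 2008) ranks $p$ predictors by a marginal index and keeps those above a threshold. Chang, Tang and Wu (2013) took the empirical likelihood (EL) ratio as the index, because it adapts to heteroscedastic errors. Lu, Hu and Lin (2022) developed this idea for several responses, in a marginal form (MELSIS) and a conditional form (CMELSIS).

The thresholds in the theorems of both EL papers involve unknown signal strengths. For practical use, Lu, Hu and Lin consider a soft rule in the manner of Fan, Feng and Song (2011): permute the responses, recompute the indices, and cut at an upper quantile of the permuted values. They study this rule by simulation only.

It is not clear that the rule should work. A predictor that drives the error variance is not exchangeable with its permuted copy. Studentization repairs this defect at a fixed significance level. At exponentially small levels, however, a studentized statistic depends on higher cumulants, and permutation changes them.

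In this paper we show that EL overcomes this difficulty to all orders. First, we prove a Wilks theorem with relative error at levels almost as small as $e^{-n}$. It allows nuisance parameters and unbounded data, and it requires neither symmetry nor Cramér's condition. Second, we prove the same approximation for the permutation law. Together these validate the permutation threshold. Finally, we show that ordinary studentization does not suffice, and that the range attained by EL under a moment condition is optimal.

Section 2 describes the method and earlier work, and Section 3 gives the conditional version. The theorems are stated in Section 4 and proved in the Appendix.

## 2 Screening with a permutation threshold

### 2.1 Motivation

Let $(\mathbf X_i,\mathbf y_i)$, $i\le n$, be i.i.d. copies of $(\mathbf X,\mathbf y)\in\mathbb R^p\times\mathbb R^q$, with $q$ fixed. Put
$$\mathcal I=\{j:\operatorname{cov}(X_j,\mathbf y)=0\}.$$
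In the model $\mathbf y=\mathbf{BX}+\boldsymbol\varepsilon$ with $\mathbb E(\boldsymbol\varepsilon\mid\mathbf X)=0$, this set contains every inactive predictor that is uncorrelated with the active ones, whatever its effect on the law of $\boldsymbol\varepsilon$.

For centered variables, the MELSIS index is $2\sup_\lambda\log M(\lambda)$, where
$$M(\lambda)=\prod_{i=1}^n(1+\lambda^\top g_i),\qquad g_i=X_{ij}\mathbf y_i. \tag{1}$$
If $j\in\mathcal I$, then $\mathbb EM(\lambda)=1$, whatever the higher moments are. Now center the observed data and average over permutations instead. The average of $M(\lambda)$ is the normalized permanent of a matrix whose row and column means all equal one, and we show that it is $1+o(1)$. Thus $M(\lambda)$ behaves as a likelihood ratio under both laws, which is why their tails agree.

### 2.2 The ranking index and its threshold

Since the means are unknown, we profile them out and use
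$$l_j=\inf\Big\{-2\sum_i\log(nw_i):\ \sum_iw_iX_{ij}\mathbf y_i=\Big(\sum_iw_iX_{ij}\Big)\Big(\sum_iw_i\mathbf y_i\Big)\Big\}. \tag{2}$$
Here and below the weights are positive and sum to one. The index is unchanged by invertible affine maps of $X_j$ and of $\mathbf y$. For a binary predictor it is the two-sample EL statistic for equal means.

Let $l_j^\pi$ be the index computed from the pairs $(X_{ij},\mathbf y_{\pi(i)})$. Given a level $\delta$, typically of order $1/p$, draw independent uniform permutations $\pi_1,\dots,\pi_N$ and set
$$\widehat\gamma=\inf\Big\{u:\frac1{pN}\sum_{j=1}^p\sum_{b=1}^N\mathbf 1(l_j^{\pi_b}>u)\le\delta\Big\},\qquad \widehat{\mathcal A}=\{j:l_j>\widehat\gamma\}.$$
This is the soft rule pooled over $N$ permutations. We also consider the permutation $p$-value $\widehat p_j=\mathbb P_\pi(l_j^\pi\ge l_j)$, where $\mathbb P_\pi$ refers to a uniform permutation with the data held fixed. It is valid in finite samples when $X_j$ is independent of $\mathbf y$.

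### 2.3 Comparison with existing results

Janssen (1997), Chung and Romano (2013) and DiCiccio and Romano (2017) proved that studentized permutation tests are asymptotically valid at fixed levels. Kolassa and Robinson (2011) gave saddlepoint approximations to the permutation laws of likelihood-ratio-like statistics.

For simultaneous tests of means, Fan, Hall and Yao (2007) and Liu and Shao (2014) obtained the range $\log p=o(n^{1/3})$ for normal calibration and $\log p=o(n^{1/2})$ for the bootstrap. The chi-square tail theorems for Hotelling's statistic (Liu and Shao, 2013; Jing, Liu, Wang and Zhou, 2026) also correspond to $n^{1/3}$. Our exponent exceeds $1/3$ when $\alpha>3$, exceeds $1/2$ when $\alpha>4$, and tends to one as $\alpha$ grows.

For EL, DiCiccio, Hall and Romano (1991) proved Bartlett correctability at fixed levels, and Kitamura (2001) studied large deviations on the logarithmic scale. Neither result gives relative error in the far tail. For Gaussian data, the selection consistency result of Chang, Tang and Wu (2013) reaches at most $\log p=o(n^{1/6})$.

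Three ideas in the proofs are borrowed. The view of (1) as a likelihood is due to Mykland (1995). The passage from one dimension to several, by expected volumes and Abel inversion, is modeled on Jing et al. (2026). Our permanent estimate is related to the approximation of McCullagh (2014) and the zero-free regions of Barvinok (2016).

## 3 Extension to conditional screening

Hidden predictors are sought by conditioning on a set $\mathcal C$, which we take to be nonrandom and of fixed size. Let $Z=(1,\mathbf X_{\mathcal C}^\top)^\top$, and write $\mathbb E_w$ for a weighted sample mean. Define $l_j^c$ as in (2), with the constraint
$$\mathbb E_w(X_j\mathbf y)=\mathbb E_w(\mathbf yZ^\top)\{\mathbb E_w(ZZ^\top)\}^{-1}\mathbb E_w(ZX_j). \tag{3}$$
This says that the weighted partial covariance is zero. Unlike CMELSIS, it re-estimates the regression on $\mathbf X_{\mathcal C}$ for each choice of weights.

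## 4 Theoretical properties

### 4.1 The two tail approximations

The law of the data may depend on $n$. Put $\widetilde X_j=X_j-\mathbb EX_j$, $\widetilde{\mathbf y}=\mathbf y-\mathbb E\mathbf y$ and $G^{(j)}=(\widetilde X_j\widetilde{\mathbf y},\widetilde X_j,\widetilde{\mathbf y})$. Let $H(u)=\mathbb P(\chi_q^2>u)$, and define $t$ by $H(t)=\delta$. We assume the following conditions.

- **(C1)** The eigenvalues of $\operatorname{cov}(G^{(j)})$ are bounded away from $0$ and $\infty$, uniformly in $j$ and $n$.
- **(C2)** There are sequences $K_1,K_2\ge1$, with product $K$, such that
$$\epsilon_n:=n\max_j\mathbb E(W_j^2;W_j>1)\to0,\qquad W_j=\max\Big\{\frac{|\widetilde X_j|}{K_1},\frac{\|\widetilde{\mathbf y}\|}{K_2},\frac{\|\widetilde X_j\widetilde{\mathbf y}\|}{K}\Big\}.$$
- **(C3)** $\delta\to0$ and $\log(1/\delta)=o\{n/(K+\log n)^2\}$.

Then $t\sim2\log(1/\delta)$. The procedure does not use $K_1$ or $K_2$.

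**Remark 4.1.** Suppose that $\widetilde X_j$ and $\widetilde{\mathbf y}$ are uniformly bounded in $L^{\alpha_1}$ and $L^{\alpha_2}$, where $1/\alpha:=1/\alpha_1+1/\alpha_2\in(0,1/2)$. Take $K_i=h_nn^{1/\alpha_i}$ with $h_n\to\infty$ slowly. Hölder's inequality gives (C2), and the growth condition in (C3) becomes
$$\log(1/\delta)=o(n^{1-2/\alpha}).$$
For bounded predictors such as genotypes, $\alpha$ is the number of moments of the response.

Under tails of order $\exp(-cu^{\gamma_1})$ and $\exp(-cu^{\gamma_2})$, as in Lu, Hu and Lin, take $K_i=C(\log n)^{1/\gamma_i}$. For sub-Gaussian data the range is then $\log(1/\delta)=o(n/\log^2n)$.

**Theorem 4.1.** *Under (C1)–(C3),*
$$\max_{j\in\mathcal I}\Big|\frac{\mathbb P(l_j>t)}{\mathbb P(\chi^2_q>t)}-1\Big|\to0.$$

The permutation counterpart makes no assumption on how the data arose.

**Theorem 4.2.** *Let $x_1,\dots,x_n\in\mathbb R$ and $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^q$ be nonrandom and standardized so that*
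$$\sum_ix_i=0,\quad\sum_ix_i^2=n,\quad\sum_k\mathbf y_k=0,\quad\sum_k\mathbf y_k\mathbf y_k^\top=nI_q.$$
*If (C3) holds with $K=\max_i|x_i|\max_k\|\mathbf y_k\|$, then $\mathbb P_\pi(l^\pi>t)/\mathbb P(\chi^2_q>t)\to1$.*

### 4.2 Validity of the permutation threshold

Write $c_j=\operatorname{cov}(X_j,\mathbf y)$ and $V_j=\operatorname{cov}(\widetilde X_j\widetilde{\mathbf y})$. The dependence among the predictors is unrestricted.

**Theorem 4.3.** *Assume (C1)–(C3) and $N\delta\to\infty$.*

1. *$\widehat\gamma-t\to0$ in probability.*
2. *There are random sets $\mathcal S^\pm$ with $\mathbb P(\mathcal S^-\subset\widehat{\mathcal A}\subset\mathcal S^+)\to1$ and*
$$\mathbb E|\mathcal S^\pm\cap\mathcal I|=\{1+o(1)\}\,\delta|\mathcal I|.$$
*In particular, $\delta=\beta/p$ with fixed $\beta$ gives $\limsup\mathbb P(\widehat{\mathcal A}\cap\mathcal I\ne\emptyset)\le\beta$.*
3. *Let $\mathcal A$ be a set with $\log|\mathcal A|=o(t)$ and $n\sum_{j\in\mathcal A}\mathbb P(|\widetilde X_j|>K_1)\to0$. If, for a fixed $\zeta>0$,*
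$$\min_{j\in\mathcal A}\,n\,c_j^\top V_j^{-1}c_j\ge(2+\zeta)\log(1/\delta),$$
*then $\mathbb P(\mathcal A\subset\widehat{\mathcal A})\to1$.*
4. *Let $\Omega_j=\{\max_i|\widetilde X_{ij}|\le K_1,\ \max_i\|\widetilde{\mathbf y}_i\|\le K_2\}$. Uniformly in $j\in\mathcal I$, we have $\mathbb P(\Omega_j)\to1$ and $\mathbb P(\widehat p_j\le\delta\mid\Omega_j)/\delta\to1$.*

For bounded predictors, $\Omega_j$ can be taken to be the same event for all $j$. Part 4 then shows that the Bonferroni rule applied to the $\widehat p_j$ controls the familywise error asymptotically. For bounded data no conditioning is needed.

### 4.3 Optimality

One might expect any studentized index to behave in the same way. For $q=1$, the quadratic approximation to EL is
$$T=\Big(\sum_i\widehat g_i\Big)^2\Big/\sum_i\widehat g_i^{\,2},\qquad \widehat g_i=(X_i-\bar X)(y_i-\bar y).$$
It is the square of the studentized correlation of DiCiccio and Romano (2017).

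**Theorem 4.4.** *Let $X$ be uniform on $\{-2,-1,1,2\}$ and let $y=\sigma(X)\varepsilon$, where $\sigma$ takes the values $1,\sqrt3,1,\sqrt2$ at these points. Let $\varepsilon$ have a fixed bounded law, independent of $X$, with $\mathbb E\varepsilon=0$ and $\mathbb E\varepsilon^3>0$. Suppose $n^{1/3}\ll\log(1/\delta)\ll n/\log^2n$. Then $\mathbb P(\widehat p\le\delta)/\delta$ tends to $\infty$ for the permutation $p$-value based on $T$, and to $1$ for the one based on (2).*

The next result applies to all tests, whether or not they use permutations. Let $P_0$ be the law under which $X$ and $y$ are independent random signs.

**Theorem 4.5.** *Let $q=1$, $\alpha>2$ and $\log(1/\delta)/n^{1-2/\alpha}\to\infty$. Let $\psi_n\in[0,1]$ be tests such that, for a fixed $c>0$,*
$$\mathbb E_{P_0}\Big(\psi_n;\ \Big|\sum_iX_iy_i\Big|\ge c\sqrt{nt}\Big)\ge c\delta. \tag{4}$$
*Then there are laws $P_n$ satisfying (C1), $|X|=1$, $\mathbb E(y\mid X)=0$ and $\mathbb E|y|^\alpha\le2$, for which*
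$$\mathbb E_{P_n}\big(\psi_n;\ \max_i|y_i|\le1\big)/\delta\to\infty.$$

Condition (4) asks that a fixed fraction of the level be spent on samples with a large covariance. Some such condition is needed, since a coin toss has exact level. The theorem shows that the exponent in Remark 4.1 is optimal. EL attains it for every $\alpha$ without tuning.

### 4.4 Theoretical properties of the conditional index

In this subsection $\widetilde X_j$ and $\widetilde{\mathbf y}$ denote the population residuals from linear regression on $Z$. Let $G^{(j)}$ list $\widetilde X_j\widetilde{\mathbf y}$, then $Z\widetilde X_j$, the entries of $\widetilde{\mathbf y}Z^\top$, and the distinct nonconstant entries of $ZZ^\top-\mathbb EZZ^\top$.

**Theorem 4.6.** *Suppose that the eigenvalues of $\mathbb EZZ^\top$ are bounded away from zero. Assume (C1) for this $G^{(j)}$, (C2) with $W_j=\|G^{(j)}\|/K$, and (C3). Then $\mathbb P(l_j^c>t)/\delta\to1$, uniformly over those $j$ with $\mathbb E\widetilde X_j\widetilde{\mathbf y}=0$.*

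**Remark 4.2.** These results do not cover a diverging $q$, a single permutation, or plug-in centering in place of profiling. The conditional index is calibrated by the chi-square law only.

## Appendix: Proofs

Put $r=\sqrt{t/n}$. The positive constants $c,C$ may change from line to line. Each limit is proved along arbitrary sequences satisfying its hypotheses, and hence holds uniformly in $j$ and in the variables conditioned on.

For vectors $G_i=(g_i,g_i')\in\mathbb R^q\times\mathbb R^{m-q}$, with $m$ fixed, let
$$L(\mu)=\inf\Big\{-2\sum_i\log(nw_i):\sum_iw_iG_i=\mu\Big\}=2\sup_\lambda\sum_i\log\{1+\lambda^\top(G_i-\mu)\}.$$
The equality is the usual duality (Owen, 2001). The function $L$ is convex and nonnegative, and it vanishes at $\bar G$.

Let $\mathcal N\subset\mathbb R^m$ coincide, in a fixed neighborhood of $0$, with a graph $\{(\phi(\theta),\theta)\}$ satisfying $\|\phi(\theta)\|\le C\|\theta\|^2$. With $M(\lambda)=\prod_i(1+\lambda^\top g_i)$, define
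$$l=\inf_{\mathcal N}L,\qquad l^0=\inf_\theta L(0,\theta)=2\sup_\lambda\log M(\lambda),\qquad l^+=L(0).$$
The index (2) is the case $G=(X\mathbf y,X,\mathbf y)$ and $\phi(a,b)=ab$, with the data centered at any point.

**Lemma A1.** *Suppose that $r\max_i\|G_i\|\to0$ and that the sample covariance $S$ has eigenvalues bounded away from $0$ and $\infty$. The following hold for large $n$.*

*(i) For fixed $R$, uniformly on $\|\mu-\bar G\|\le Rr$, the maximizing $\lambda$ is $O(r)$, $\nabla L=O(nr)$ and $\nabla^2L=2n\{S^{-1}+o(1)\}$. Outside this ball $L\ge cR^2t$, with $c$ independent of $R$.*

*(ii) If $\bar G=O(r)$ and $\theta_0$ minimizes $L(0,\theta)$, then*
$$|l-l^0|\le Cnr\|\theta_0\|^2\le C'r(l^+-l^0).$$

*(iii) If $\bar G=O(r)$, appending $k\le t$ arbitrary vectors $G_1^*,\dots,G_k^*$ increases $l$ by at most $2\sum_i\log\{1+Cr(1+\|G_i^*\|)\}$.*

*Proof.* (i) Let $\|\lambda\|=R'r$ and $u_i=\lambda^\top(G_i-\mu)=o(1)$. For a large constant $R'$, the radial derivative of the dual sum satisfies
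$$\sum_i\frac{u_i}{1+u_i}\le\sum_iu_i-\frac12\sum_iu_i^2\le t(RR'-cR'^2)<-t. \tag{A1}$$
So the maximizer lies in $\|\lambda\|<R'r$. Differentiating its first-order condition gives $\nabla L=-2n\lambda$ and $\nabla^2L=2n(\widetilde S^{-1}+\lambda\lambda^\top)$, where
$$\widetilde S=\frac1n\sum_i\frac{(G_i-\mu)(G_i-\mu)^\top}{(1+u_i)^2}=S+o(1).$$
Convexity gives the bound outside the ball.

(ii) Both $l$ and $l^0$ are at most $L(0)=O(t)$. Both infima can therefore be restricted to a ball of radius $O(r)$. On that ball,
$$|L(\phi(\theta),\theta)-L(0,\theta)|\le Cnr\|\theta\|^2,\qquad L(0,\theta)\ge l^0+cn\|\theta-\theta_0\|^2.$$
Taking $\theta=\theta_0$ bounds $l$ from above. The inequality $\|\theta\|^2\le2\|\theta-\theta_0\|^2+2\|\theta_0\|^2$, with $r\to0$, bounds it from below. Taking $\theta=0$ gives $cn\|\theta_0\|^2\le l^+-l^0$.

(iii) Each new vector adds less than $1$ to the left side of (A1), wherever the new dual sum is defined. So for $\mu=O(r)$ the new maximizer still lies in $\|\lambda\|<R'r$. Bound the new terms on this ball and take the infimum over such $\mu\in\mathcal N$. ∎

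The next lemma is the common core of Theorems 4.1 and 4.2. It does not assume independence.

**Lemma A2.** *Let $t\to\infty$, and let the random vectors $G_i$ satisfy the following conditions.*

*(a) $\max_i\|G_i\|\le CK$ and $r(K+\log t)\to0$.*

*(b) For some $C_0$ and some $\eta_n\to0$, the event*
$$\mathcal E=\Big\{\|\bar G\|\le C_0r,\ \Big\|n^{-1}\sum_iG_iG_i^\top-\Sigma\Big\|\le\eta_n\Big\}$$
*has probability $1-O(e^{-t})$. Here $\Sigma$ is nonrandom, its eigenvalues are bounded away from $0$ and $\infty$, and its leading block is $I_q$.*

*(c) For each fixed $R$, $\mathbb E\prod_i(1+\lambda^\top G_i)=O(1)$ uniformly on $\|\lambda\|\le Rr$.*

*(d) For each fixed $R$ and large $n$,*
$$\mathbb EM(rwv)^z=\exp\{t\Psi_v(z,w)\}$$
*for unit vectors $v\in\mathbb R^q$ and complex $|z|,|w|\le R$, with principal powers taken factor by factor. The function $\Psi_v$ is analytic and is real for real arguments. Uniformly in $v,z,w$,*
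$$\Psi_v(z,w)\to\tfrac12w^2z(z-1),\qquad t\Psi_v(1,w)\to0.$$

*Then $\mathbb P(l>t)\sim H(t)$. If $q=1$, then also $\mathbb P(l>t,\ \bar g<0)\sim H(t)/2$.*

*Proof.* **Step 1: one direction.** Fix $x\in\mathbb R$ and put $Y_w=\log M(rwv)-t/2$. We claim that, uniformly in $v$,
$$\int_0^2w^{q-1}\,\mathbb P(Y_w>x)\,dw\sim t^{-1}e^{-t/2-x}. \tag{A2}$$
For $w\le1/4$, Markov's inequality with $z=2$ bounds the probability by $\exp\{-15t/16+o(t)\}$, which is negligible.

For $w\in[1/4,2]$, let $z_w$ be the real solution of $\partial_z\Psi_v=1/2$, and put $I(w)=z_w/2-\Psi_v(z_w,w)$. By analyticity, all derivatives of $\Psi_v$ converge. The implicit function theorem therefore gives
$$z_w\to(1+w^{-2})/2,\qquad I(w)\to(w+w^{-1})^2/8,$$
uniformly together with two derivatives.

Tilt the probability measure by $M(rwv)^{z_w}$, and write $\widetilde{\mathbb E}$ for the tilted expectation. By Taylor's formula, uniformly for bounded real $y$,
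$$\widetilde{\mathbb E}e^{iyY_w}=\exp[-ty^2\{w^2+o(1)\}/2].$$
Fourier inversion gives $w\sqrt{2\pi t}\,\widetilde{\mathbb E}f(Y_w)\to\int f$ for every continuous integrable $f$ whose Fourier transform has compact support. For $z>0$, the function $e^{-zu}\mathbf 1(u>x)$ can be sandwiched between two such functions with arbitrarily close integrals (Graham and Vaaler, 1981). Undoing the tilt, we obtain, uniformly in $w$,
$$\mathbb P(Y_w>x)\sim\frac{e^{-tI(w)-z_wx}}{z_ww\sqrt{2\pi t}}.$$

Convexity in $z$ gives $I(w)\ge1/2-\Psi_v(1,w)$. Equality holds where $z_w=1$, and such a $w$ exists by continuity. The last part of (d) now yields
$$t\min_wI(w)=t/2+o(1).$$
The limit of $I$ is strictly convex, with minimizer $1$ and second derivative $1$ there. Laplace's method proves (A2).

**Step 2: volumes.** For $u\in\mathbb R^q$ with $\|u\|\le2$, put $f(u)=\log M(ru)$. Let $U=\max f-t/2$, and let $V(x)$ be the volume of $\{f>t/2+x\}$. Write $b_q$ for the volume of the unit ball. Polar coordinates and (A2) give
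$$\mathbb E\{V(x);\mathcal E\}\sim qb_q\,t^{-1}e^{-t/2-x}. \tag{A3}$$

On $\mathcal E$ we have $\nabla^2f=-t\{I_q+o(1)\}$ and $f(0)=0$. So if $f$ is nondecreasing along the segment from $0$ to $u$, then $f(u)\ge\{1-o(1)\}t\|u\|^2/2$. Three facts follow on $\mathcal E$, for fixed $x$ and $h>0$.

- If $U\le h$, the maximizer has norm at most $1+o(1)$, and so it is global. Hence $l^0=t+2U$ and
$$V(x)=\{1+o(1)\}\,b_q\{2(U-x)_+/t\}^{q/2}.$$
- If $U\ge x+1$, then $V(x)\ge ct^{-q/2}$. Indeed, the first point on the segment to the maximizer at which $f=t/2+x+1$ has norm at most $1+o(1)$. On a half-ball of radius $t^{-1/2}$ about that point, $f>t/2+x$.
- If $U\ge x+2h$, then $V(x)\le2^qV(x+h)$. This follows from concavity, by taking midpoints with the maximizer.

**Step 3: inversion.** Recall that $H(t)\sim(t/2)^{q/2-1}e^{-t/2}/\Gamma(q/2)$. Put $\nu_n(\cdot)=\mathbb P(U\in\cdot,\ \mathcal E)/H(t)$.

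The second fact and (A3) give $\limsup\nu_n[x+1,\infty)\le Ce^{-x}$. Thus vague subsequential limits exist, and no mass escapes to $+\infty$. By the third fact, the event $U\ge x+2h$ contributes asymptotically at most a fraction $2^qe^{-h}$ of (A3). The first fact then shows that every limit $\nu$ satisfies
$$\int(u-x)_+^{q/2}\,\nu(du)=\Gamma(q/2+1)e^{-x}\qquad(x\in\mathbb R).$$

The measure $e^{-u}du$ solves this equation, and it is the only solution. Indeed, integration against $(x-y)_+^{q/2}dx$ determines $\int(u-y)_+^{q+1}\nu(du)$ for every $y$, and $q+2$ distributional derivatives recover $\nu$.

Since $l^0\ge t+2U$ always, the first fact gives $\{l^0>t+2x\}=\{U>x\}$ on $\mathcal E$. Consequently, for each fixed $x$,
$$\mathbb P(l^0>t+2x)\sim e^{-x}H(t). \tag{A4}$$
When $q=1$, $f(u)>0$ forces $u$ to have the sign of $\bar g$. Using only $v=-1$ gives (A4) with the extra event $\bar g<0$ and a factor $1/2$.

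**Step 4: nuisance parameters.** On $\mathcal E$, the function $\sum_i\log(1+\lambda^\top G_i)$ has a maximizer of size $O(r)$, and its Hessian nearby is $O(n)$. Hence, for large $R$,
$$\int_{\|\lambda\|\le Rr}\prod_i(1+\lambda^\top G_i)\,d\lambda\ge cn^{-m/2}e^{l^+/2}.$$
By (c), $\mathbb E(e^{l^+/2};\mathcal E)\le Ct^{m/2}$. So outside an event of probability $o(H(t))$, both $\mathcal E$ and $l^+\le t+(m+2)\log t$ hold. There Lemma A1(ii) and (a) give
$$|l-l^0|\le Cr(t-l^0)_++o(1).$$
For fixed $\eta>0$ and large $n$, it follows that $l^0>t+\eta$ implies $l>t$, and that $l^0\le t-\eta$ implies $l<t$. Apply (A4) and let $\eta\to0$. ∎

**Proof of Theorem 4.1.** Fix $j\in\mathcal I$ and drop it from the notation. Let $G_i$ and $W_i$ be the sample copies of $G^{(j)}$ and $W_j$. After a linear change of the first block, assume $\operatorname{cov}(g)=I_q$. Note that $\|G_i\|\le CKW_i$.

Call observation $i$ large if $W_i>1$, and let $k$ be the number of large observations. Then $\mathbb P(k=0)\to1$ and $\mathbb P(k>t)\le\epsilon_n^t=o(e^{-t})$.

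Condition on the positions and values of the large observations, with $k\le t$. The other $n-k\sim n$ observations are i.i.d. with the law of $G$ given $W\le1$. By (C2), their second-moment matrix is $\operatorname{cov}(G)+o(1)$. Their mean $\mu_*$ is $O(K\epsilon_n/n)$, so that $nr\|\mu_*\|\to0$.

We check Lemma A2 for these observations. Condition (a) follows from (C3), and (b) from Bernstein's inequality. The expectation in (c) equals $(1+\lambda^\top\mu_*)^{n-k}=1+o(1)$. For (d), Taylor's formula gives
$$\mathbb E(1+rwv^\top g)^z=1+\tfrac12r^2w^2z(z-1)+o(r^2),$$
and at $z=1$ the left side is $1+o(1/n)$. Thus the index $l'$ of the remaining observations satisfies $\mathbb P(l'>t)\sim H(t)$. In particular, the event $k=0$ contributes $\{1+o(1)\}H(t)$.

The same verification applies with $t$ replaced by any $u\le t$ that tends to infinity. Therefore
$$\mathbb P(l'>u)\le CH(u)\le Ce^{t-u}H(t)\qquad\text{for all }u\le t.$$
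By Lemma A1(iii), on $\mathcal E$ we have $l\le l'+2\sum_{i\text{ large}}\log(2W_i)$. Hence
$$\mathbb P(l>t\mid\text{large observations})\le CH(t)\prod_{i\text{ large}}(2W_i)^2. \tag{A5}$$
The expectation of the product on $\{k\ge1\}$ is at most
$$\sum_{k\ge1}\binom nk(4\epsilon_n/n)^k\le e^{4\epsilon_n}-1\to0.$$
So the event $k\ge1$ contributes $o(H(t))$. ∎

Theorem 4.2 needs a substitute for independence.

**Lemma A3.** *There are absolute constants $\tau_0,C$ with the following property. Let $h$ be a complex $n\times n$ matrix with $\tau=\max|h_{ik}|<\tau_0$. Let $\bar h$ be its grand mean, and let $\Delta^2$ be the sum of the squared moduli of its row means and column means. Then*
$$\mathbb E_\pi\prod_i(1+h_{i\pi(i)})=e^{F(h)},\qquad|F(h)-n\bar h|\le C(\Delta^2+\tau^2),$$
*where $F$ is analytic. For real $h$, $F(h)$ is real and $F(h)\le n\bar h+C\tau^2$.*

*Proof.* Suppose first that all row and column means vanish. Expanding the product gives
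$$\mathbb E_\pi\prod_i(1+h_{i\pi(i)})=\sum_{d=0}^n\frac{(n-d)!}{n!\,d!}D_d,$$
where $D_d$ is the sum of $h_{i_1k_1}\cdots h_{i_dk_d}$ over distinct $i_1,\dots,i_d$ and distinct $k_1,\dots,k_d$.

The indicator that $i_1,\dots,i_d$ are distinct equals $\sum_{\sigma\in S_d}\operatorname{sgn}(\sigma)\mathbf 1(i\circ\sigma=i)$. Insert this identity for both sets of indices. Any $\sigma$ with a fixed point contributes zero, because the row and column sums vanish. Hence $D_1=0$ and $|D_d|\le\tau^dE_d^2$, where
$$E_d=\sum_{\sigma\text{ without fixed points}}n^{\#\text{cycles}(\sigma)}=d!\,[x^d]\exp\Big(n\sum_{s\ge2}\frac{x^s}s\Big)\le d!\,x^{-d}e^{nx^2}$$
for $0<x\le1/2$. Take $x=\frac12\sqrt{d/n}$ and use $\binom nd\ge(n/d)^d$. The $d$th term of the expansion is then at most $(7\tau)^d$ in modulus. So the expectation is $1+O(\tau^2)$.

We reduce the general case to this one by scaling rows and columns. Let $A=h/n$ and
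$$\Phi(u)_i=\frac{(1+u_i)^{-1}}{n^{-1}\sum_k(1+u_k)^{-1}}-1.$$
We have $\Phi(0)=0$. On $\|u\|_\infty\le1/4$, the map $\Phi$ is Lipschitz with an absolute constant in both $\ell_\infty$ and $\ell_2$. In both norms, $A$ and $A^\top$ have operator norm at most $\tau$. For small $\tau_0$, the map
$$(a,b)\mapsto\big(\Phi\{A(\mathbf 1+b)\},\ \Phi\{A^\top(\mathbf 1+a)\}\big)$$
is therefore a contraction of the unit ball of $\ell_\infty$. Its fixed point is analytic in $h$, being a uniform limit of analytic iterates, and it is real for real $h$. It satisfies
$$\sum_ia_i=\sum_kb_k=0,\qquad\|a\|_\infty+\|b\|_\infty\le C\tau,\qquad\|a\|_2+\|b\|_2\le C\Delta.$$

By construction, the matrix with entries $(1+a_i)(1+h_{ik})(1+b_k)$ has equal row means and equal column means. Their common value is
$$\rho=1+n^{-1}(\mathbf 1+a)^\top A(\mathbf 1+b)=1+\bar h+O(\Delta^2/n).$$
Write its entries as $\rho(1+\widetilde h_{ik})$. The first case applies to $\widetilde h=O(\tau)$. This gives an analytic $F=F_0+O(\tau^2)$, where
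$$F_0=n\log\rho-\sum_i\log(1+a_i)-\sum_k\log(1+b_k)=n\bar h+O(\Delta^2).$$
The last equality uses $n|\bar h|^2\le\Delta^2$. Finally, for real $h$, the inequality $\log x\le x-1$ yields
$$F_0=\frac1n\sum_{i,k}(1+\widetilde h_{ik})\log\frac{1+h_{ik}}{1+\widetilde h_{ik}}\le n\bar h.\qquad∎$$

**Proof of Theorem 4.2.** We check Lemma A2 for $G_i=(x_i\mathbf y_{\pi(i)},x_i,\mathbf y_{\pi(i)})$, with $\Sigma=I_{2q+1}$. Condition (a) is assumed.

Let $f_{ik}$ be a real array bounded by $b$, with mean $\bar f$ and mean square at most $\sigma^2$. Apply the last assertion of Lemma A3 to $h=e^{sf}-1$, with $|s|b$ small. Since $\bar h\le s\bar f+s^2\sigma^2$, Markov's inequality gives
$$\mathbb P_\pi\Big(\Big|n^{-1}\sum_if_{i\pi(i)}-\bar f\Big|>\eta\Big)\le C\exp\{-cn\min(\eta^2/\sigma^2,\eta/b)\}. \tag{A6}$$
Use this for the coordinates of $G_i$, with $\eta=Cr$. Use it also for their pairwise products, for which $b,\sigma^2=O(K^2)$, with $\eta=CrK$. This proves (b). Condition (c) follows from the last assertion of Lemma A3, because the relevant array has $\bar h=0$.

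For (d), take $h_{ik}=(1+rw\,x_iv^\top\mathbf y_k)^z-1$, so that $\tau=O(rK)$. The linear term in the Taylor expansion of $h_{ik}$ has zero row and column means. The row means of $h$ are therefore $O(r^2x_i^2)$, and its column means are $O(r^2\|\mathbf y_k\|^2)$. Thus
$$\Delta^2=O(tr^2K^2)=o(t),\qquad n\bar h=\tfrac12tw^2z(z-1)+o(t).$$
At $z=1$ we have $\Delta=\bar h=0$, so $F=O(r^2K^2)\to0$. Hence $\Psi_v=F/t$ satisfies (d). ∎

**Proof of Theorem 4.3.** *Part 1.* Fix $x$, and put $u=t+x$ and $R_j=\mathbb P_\pi(l_j^\pi>u)/H(u)$. Let $\Omega$ be the event that $\max_i\|\widetilde{\mathbf y}_i\|\le K_2$ and that the sample covariance of $\mathbf y$ has smallest eigenvalue at least a small constant. Then $\mathbb P(\Omega)\to1$. On $\Omega$, deleting any $k\le t$ responses lowers that eigenvalue by at most $O(r^2K_2^2)=o(1)$. We claim that
$$\max_j\mathbb E(|R_j-1|;\Omega)\to0. \tag{A7}$$

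Let $k$ count the indices $i$ with $|\widetilde X_{ij}|>K_1$. By (C2) and Bernstein's inequality, outside an event of probability $O(e^{-t})$ we have $k\le t$, and the other $X_{ij}$ have sample variance bounded below. Since $R_j\le1/H(u)$, the exceptional event contributes $o(1)$ to (A7). Off that event, if $k=0$, Theorem 4.2 gives $R_j=1+o(1)$.

If $1\le k\le t$, condition on the responses that $\pi$ assigns to these $k$ indices. The other observations are matched uniformly. After they are standardized, Theorem 4.2 and its proof apply to them, at every threshold up to $u$ that tends to infinity. The $k$ appended vectors have norms $O(|\widetilde X_{ij}|K_2)$. The argument leading to (A5) therefore gives
$$R_j\le C\prod_{i:|\widetilde X_{ij}|>K_1}(2|\widetilde X_{ij}|/K_1)^2.$$
The expectation of this bound on $\{k\ge1\}$ is $O(\epsilon_n)$. This proves (A7).

It follows that $p^{-1}\sum_jR_j\to1$ in probability. Given the data, the pooled frequency at $u$ is an average of $N$ i.i.d. variables in $[0,1]$. Its mean is $H(u)p^{-1}\sum_jR_j$, and its variance is at most its mean divided by $N$. Since $N\delta\to\infty$, its ratio to $\delta$ tends in probability to $e^{-x/2}$. Taking small $x$ of each sign proves Part 1.

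*Part 2.* Choose $\eta_n\to0$ with $\mathbb P(|\widehat\gamma-t|>\eta_n)\to0$. Put $\mathcal S^\pm=\{j:l_j>t\mp\eta_n\}$ and apply Theorem 4.1. The last assertion follows from Markov's inequality.

*Part 3.* The event $\bigcap_{j\in\mathcal A}\Omega_j$ has probability tending to one. Fix a small $\eta>0$. Given $\Omega_j$, Bernstein's inequality shows that
$$\|\bar G-\mathbb EG^{(j)}\|\le\eta r,\qquad\|S-\operatorname{cov}(G^{(j)})\|\le\eta$$
with probability at least $1-Ce^{-c\eta^2t}$. Since $\log|\mathcal A|=o(t)$, these bounds hold for all $j\in\mathcal A$ with probability tending to one.

Suppose that they hold and that $l_j\le t+1$. By Lemma A1(i), some $\mu=(ab,a,b)$ satisfies
$$n(\mu-\bar G)^\top S^{-1}(\mu-\bar G)\le\{1+o(1)\}t.$$
Then $a,b=O(r)$, so $ab=O(r^2)$. The quadratic form dominates the corresponding form for the first block. Hence $nc_j^\top V_j^{-1}c_j\le(1+C\eta)t$, which contradicts the signal condition for small $\eta$. Part 1 completes the argument.

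*Part 4.* Condition (C2) gives $\mathbb P(\Omega_j)\ge1-\epsilon_n$. Given $\Omega_j$, the sample variance of $X_j$ and the sample covariance of $\mathbf y$ are bounded below with probability $1-O(e^{-t})$. On that event, Theorem 4.2 gives, for fixed $\eta>0$ and large $n$,
$$\{l_j>t+\eta\}\subset\{\widehat p_j\le\delta\}\subset\{l_j>t-\eta\}.$$
Apply the case $k=0$ in the proof of Theorem 4.1 and let $\eta\to0$. ∎

**Proof of Theorem 4.4.** The assertion for (2) is Theorem 4.3(4). For the other assertion, direct calculation gives
$$\mathbb EXy=\mathbb EX^2y=\mathbb EXy^2=\mathbb EX^3=0,\qquad\mathbb E(Xy)^3>0.$$
With probability $1-O(e^{-t})$, all joint sample moments of degree at most six are within $Cr$ of their expectations. We work on this event. By (A6), with $\mathbb P_\pi$-probability $1-O(e^{-t})$, the permuted moments are within $Cr$ of those of the product of the two marginal laws.

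In either case, apply Lemma A1 to the sample-centered data, and put $m_d=n^{-1}\sum_i\widehat g_i^{\,d}$. The multiplier $\lambda$ for $l^0$ is $O(r)$. The centered mixed moments of degree three are also $O(r)$, so
$$\theta_0=\frac1n\sum_i\frac{(X_i-\bar X,\ y_i-\bar y)}{1+\lambda\widehat g_i}=O(r^2).$$
Lemma A1(ii) and a Taylor expansion of $\log M$ now give
$$l=T+\tfrac23\,n\,m_3(m_1/m_2)^3+O(nr^4). \tag{A8}$$

For the permuted data, $m_3=O(r)$. By Theorem 4.2, the permutation test based on $T$ therefore rejects whenever $T>t+1+Cnr^4$.

For the original data, $m_3\ge c$ and $m_1=\bar g+O(r^2)$, where $\bar g=n^{-1}\sum_iX_iy_i$. If $l>t/2$ and $\bar g<0$, then $m_1\le-cr$, and (A8) gives $T\ge l+2c_1nr^3$ for some $c_1>0$. By assumption, $nr^3\to\infty$ and $nr^3=o(t)$. So the test rejects on $\{l>t-c_1nr^3,\ \bar g<0\}$, apart from an event of probability $O(e^{-t})$. By Lemma A2, the rejection probability is at least $\{1/2+o(1)\}H(t-c_1nr^3)$. Its ratio to $H(t)$ tends to infinity. ∎

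**Proof of Theorem 4.5.** Put $\mu=n^{1/\alpha-1}$. Under $P_\pm$, let $X$ be a random sign and let $y=X\xi$, with $\xi$ independent of $X$. With probability $1-1/n$, $\xi$ is a sign with mean $\pm\mu$. Otherwise $\xi=\mp(n-1)\mu$. Then $\mathbb E(y\mid X)=0$, $\mathbb E|y|^\alpha\le2$ and $\operatorname{cov}(Xy,X,y)\to I_3$.

On samples with all $|y_i|=1$, and for large $n$, the likelihood ratio of $P_\pm$ to $P_0$ is at least
$$(1-1/n)^n\prod_i(1\pm\mu X_iy_i)\ge\tfrac14\exp\Big(\pm\mu\sum_iX_iy_i-n\mu^2\Big).$$
Since $n\mu^2\le1$, condition (4) yields
$$\sum_\pm\mathbb E_{P_\pm}\big(\psi_n;\ \max_i|y_i|\le1\big)\ge\frac{c\delta}{4e}\exp\Big\{c\big(t/n^{1-2/\alpha}\big)^{1/2}\Big\}.$$
Take for $P_n$ the law that gives the larger term. ∎

**Proof of Theorem 4.6.** Constraint (3) is unchanged when linear functions of $Z$ are subtracted from $X_j$ and $\mathbf y$. So it can be written in terms of the residuals, and then $\mathbb EG^{(j)}=0$. Near the origin, (3) sets the first block of $\mathbb E_wG^{(j)}$ equal to a function $\phi$ of the other blocks $\theta$.

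The two outer factors in (3) are $O(\|\theta\|)$ and the middle factor is bounded, so $\|\phi(\theta)\|\le C\|\theta\|^2$. The proof of Theorem 4.1 used only this property, (C1)–(C3), and the bound $\|G^{(j)}\|\le CKW_j$. It therefore applies unchanged. ∎
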